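\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{{\mathcal A}}
\newcommand{\D}{C_c^\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Approximate duplication distance to the root\\ at the Plotkin threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $\beta$-approximate duplication inserts a copy of a substring in which at most a $\beta$-fraction of the symbols are wrong. The maximal number of such operations needed to generate a $q$-ary string of length $n$ from a root is known to drop to logarithmic order when $\beta$ passes $(q-1)/q$. We prove that it is $\Theta(\log n)$ at the threshold itself, both for duplication with transposition over any fixed alphabet and for tandem duplication over the binary alphabet. The first result answers a question of Polyanskii and Vorobyev. The second completes a theorem of Alon, Bruck, Farnoud and Jain. It follows from a new unavoidable regularity: every binary string of length $n\ge4$ contains two adjacent blocks of equal length at least $\gamma n$ that agree in more than half of their positions, where $\gamma>0$ is an absolute, non-explicit constant. We also show that the $q$-ary analogue of this regularity fails for every sufficiently large $q$. Over such an alphabet, there are strings in which adjacent blocks agreeing in at least a $1/q$-fraction of positions all have length $O(n/\log n)$.
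\end{abstract}

\section{Introduction}
Much of a genome consists of repeats, which arise when a segment of DNA is copied. The copy may be placed next to the original (tandem duplication) or further along the sequence (duplication with transposition), and it need not be exact. The least number of duplications that produces a given string from a repeat-free one measures how long the history of that string must be.

This number depends sharply on the permitted noise. Two independent uniformly random $q$-ary strings differ, on average, in a $(q-1)/q$-fraction of their positions. If copies must be more accurate than this by a fixed margin, then some strings need an almost linear number of duplications. If they may be less accurate by a fixed margin, then a logarithmic number is enough. This paper is about the remaining case, in which there is no margin.

\subsection{Related Work}
Alon, Bruck, Farnoud and Jain~\cite{alon} discovered the transition for binary tandem duplication. The maximal distance to the root is $\Theta(n)$ for $\beta<1/2$ and $\Theta(\log n)$ for $\beta>1/2$. Their theorem does not cover $\beta=1/2$, and the constant in their upper bound grows as $(\beta-1/2)^{-2}$. Polyanskii and Vorobyev~\cite{pv} considered duplication with transposition over a $q$-ary alphabet. They obtained the orders $n/\log n$ for $\beta<(q-1)/q$ and $\log n$ for $\beta>(q-1)/q$, and posed the case $\beta=(q-1)/q$ as an open question.

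Both logarithmic bounds come from applying the Plotkin bound~\cite{plotkin} to a bounded number of long substrings. This fails at the threshold. For example, a simplex code of length $k$ has more than $k$ words, and all its distances exceed $(q-1)k/q$. Cutting a string into blocks and regarding them as a code therefore guarantees only a repeat of length about $\sqrt n$.

Approximate tandem repeats have also been studied in combinatorics on words~\cite{ors}. For every $\epsilon>0$, the Lov\'asz local lemma gives an infinite $q$-ary sequence in which all sufficiently long adjacent blocks agree in at most a $(1/q+\epsilon)$-fraction of positions; see~\cite{beck,rs} for $q=2$ and~\cite{gss} for general $q$. Thus the agreement guaranteed below cannot be increased by any constant fraction.

\subsection{Notation}
Let $\A_q=\{0,\ldots,q-1\}$, where $q\ge2$. We write $|x|$ for the length of a string and $d_H$ for the Hamming distance. Two non-empty strings $b$ and $\hat b$ of equal length are called $\beta$-close if $d_H(b,\hat b)\le\beta|b|$.

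A $\beta$-deduplication with transposition maps $(abc\hat bd)$ to $(abcd)$, where $b$ and $\hat b$ are $\beta$-close. A root is a string admitting no such operation, so it has length at most $q$. As in~\cite{pv}, $f_\beta(n)$ is the maximum, over $q$-ary strings of length at most $n$, of the least number of these operations leading to a root.

A tandem $\beta$-deduplication is the special case in which $c$ is empty. A string is square-free if it has no non-empty substring $bb$. Binary square-free strings have length at most $3$. Let $f^{\rm T}_\beta(n)$ be the maximum, over binary strings of length at most $n$, of the least number of tandem $\beta$-deduplications leading to a square-free string. In~\cite{alon} either of the two blocks may be removed. Our bounds hold under both conventions.

We fix vectors $v(0),\ldots,v(q-1)\in\mathbb R^{q-1}$, the vertices of a regular simplex, such that $v(i)\cdot v(j)$ equals $1-1/q$ for $i=j$ and $-1/q$ otherwise. Then
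\begin{equation}\label{eq:corr}
\sum_{j=1}^{|b|}v(b_j)\cdot v(\hat b_j)=\frac{q-1}{q}|b|-d_H(b,\hat b).
\end{equation}

\subsection{Main Results}
We first answer the question from~\cite{pv}.
\begin{theorem}\label{th:transp}
Let $C_q:=2^{q-1}(2^{q-1}+1)$. Every $q$-ary string of length $n\ge C_q$ can be written as $(abc\hat bd)$, where $b$ and $\hat b$ are $\frac{q-1}{q}$-close and have length $\lfloor n/C_q\rfloor$. Consequently, for all $\frac{q-1}{q}\le\beta\le1$,
$$
\log_2(n/q)\le f_\beta(n)\le 2C_q\ln n+C_q .
$$
In particular, $f_{(q-1)/q}(n)=\Theta(\log n)$ for every fixed $q$.
\end{theorem}
Our main result is that, over the binary alphabet, the two blocks can be chosen adjacent.
\begin{theorem}\label{th:tandem}
There is an absolute constant $\gamma>0$ such that every binary string of length $n\ge4$ has a substring $b\hat b$ with
$$
|b|=|\hat b|\ge\gamma n\quad\text{and}\quad d_H(b,\hat b)<|b|/2 .
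$$
Consequently, for all $\frac12\le\beta\le1$,
$$
\log_2(n/3)\le f^{\rm T}_\beta(n)\le\gamma^{-1}\ln n+2 .
$$
In particular, $f^{\rm T}_{1/2}(n)=\Theta(\log n)$.
\end{theorem}
The proof uses compactness and gives no value for $\gamma$. One might expect an averaging argument of Plotkin type that works for all alphabets. The next result rules this out.
\begin{theorem}\label{th:large}
There are absolute constants $q_0$ and $C_0$ with the following property. For every $q\ge q_0$ and every $n$ sufficiently large in terms of $q$, some $q$-ary string of length $n$ has no substring $b\hat b$ in which $b$ and $\hat b$ are $\frac{q-1}{q}$-close and $|b|\ge C_0n/\log_q n$.
\end{theorem}

\subsection{Outline}
Section~\ref{sec:transp} derives Theorem~\ref{th:transp} from the minimax theorem. In Section~\ref{sec:tandem} we prove Theorem~\ref{th:tandem} by studying rescaled limits of hypothetical counterexamples. The strings of Theorem~\ref{th:large} are built from an irrational rotation in Section~\ref{sec:large}. These three sections are independent of each other. Section~\ref{sec:concl} lists open questions.

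\section{Proof of Theorem~\ref{th:transp}}\label{sec:transp}
Unlike a code, a string comes with all shifts of its blocks. A suitable random shift removes all changes of sign.
\begin{lemma}\label{lem:sign}
For any reals $z_1,\ldots,z_{2m}$, there is a probability vector $(p_0,\ldots,p_{m-1})$ such that the numbers $\sum_r p_rz_{j+r}$, $1\le j\le m$, are either all non-negative or all non-positive.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Consider the matrix $H=(z_{1+i+j})_{0\le i,j<m}$. By the minimax theorem~\cite{vn}, there are a real $w$ and probability vectors $p,p'$ such that all entries of $H^{\top}p$ are at least $w$ and all entries of $Hp'$ are at most $w$. Since $H$ is symmetric, we can take $p$ if $w\ge0$ and $p'$ otherwise.
\end{proof}

Let $k:=\lfloor n/C_q\rfloor$, and choose $2^{q-1}+1$ disjoint substrings of length $2^{q-1}k$ in the given string. Let $y$ be one of them. Apply Lemma~\ref{lem:sign} to the first coordinates of the vectors $v(y_1),v(y_2),\ldots$, and average the vectors with the resulting weights. We get a sequence of half the length whose first coordinate does not change sign. Repeat this for each of the other coordinates. Later averaging preserves the signs already obtained. Hence there is a random shift $T$, with $0\le T\le|y|-k$, such that the $k$ vectors
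$$
\mathbb E\,v(y_{T+j}),\qquad 1\le j\le k,
$$
lie in a single closed orthant of $\mathbb R^{q-1}$.

Two of our substrings, say $y$ and $y'$, have the same orthant. Taking their shifts $T$ and $T'$ independent, we obtain
$$
\mathbb E\sum_{j=1}^k v(y_{T+j})\cdot v(y'_{T'+j})=\sum_{j=1}^k\mathbb E\,v(y_{T+j})\cdot\mathbb E\,v(y'_{T'+j})\ge0 .
$$
By~\eqref{eq:corr}, some values of $T$ and $T'$ give two disjoint $\frac{q-1}{q}$-close blocks of length $k$.

Thus, as long as the length is at least $C_q$, one deduplication multiplies it by at most $1-1/(2C_q)$. This can happen at most $2C_q\ln n$ times, and fewer than $C_q$ further steps lead to a root. The lower bound holds because a deduplication removes at most half of a string. This proves Theorem~\ref{th:transp}.

\section{Proof of Theorem~\ref{th:tandem}}\label{sec:tandem}
The bounds on $f^{\rm T}_\beta(n)$ follow from the first claim of the theorem. Indeed, at most $\gamma^{-1}\ln n$ steps reduce the length to $3$ or less, two more steps suffice after that, and no step removes more than half of a string.

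We prove the first claim by contradiction. The difficulty is that the fluctuations of a string can have very different orders of magnitude in different places, so no single normalization is adequate. In Section~\ref{sub:amp} we show that every interval has a largest order of magnitude. In Section~\ref{sub:flat} we show that this order is not attained at all points. Finally, in Section~\ref{sub:sign} we show that, next to a point where it is attained, the smaller fluctuations all have the same sign. Two of them then produce the required blocks. In this section, $a$, $b$ and $c$ denote numbers rather than strings.

\subsection{Rescaled Strings and Their Limits}
Suppose that the claim fails for $\gamma=1/k$ for every $k\ge1$, and choose a counterexample of length $n=n_k\ge4$. It contains a square, so $n_k>k$. Writing its symbols as $x_j=\pm1$, we have
\begin{equation}\label{eq:hyp}
\sum_{j=i+1}^{i+m}x_jx_{j+m}\le0\qquad\text{for } m\ge n/k,\quad 0\le i\le n-2m .
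\end{equation}
We encode the string by the signed measure $g:=\sum_jx_j\delta_{j/n}$ and suppress the index $k$.

Fix a non-principal ultrafilter on the indices $k$. Limits in $k$, and the corresponding symbols $O$ and $o$, refer to this ultrafilter. Thus bounded sequences converge, and any two positive sequences satisfy either $a=o(b)$ or $b=O(a)$. Intervals and test functions do not depend on $k$ unless we say so, and implied constants may depend on them. The pairing $\ip{\cdot}{\cdot}$ of distributions with test functions is bilinear.

For an open interval $I\subseteq(0,1)$, let $\Omega_I:=\{(c,\ell):\ell>0,\ c\pm\ell\in I\}$, and put $\Omega:=\Omega_{(0,1)}$. Here $c$ is the common endpoint of two adjacent blocks and $\ell$ is their length. For $w\in\D(\Omega_I)$, define
$$
K_w(s,t):=\int_s^tw(c,t-s)\,dc,\qquad S(w):=\ip{g\otimes g}{K_w}.
$$
Then $K_w\in\D(I\times I)$ and
$$
S(w)=\sum_{m\ge1}\int w(c,m/n)\sum_{nc-m<j<nc}x_jx_{j+m}\,dc .
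$$
By~\eqref{eq:hyp}, for each $w\ge0$ and all large $k$,
\begin{equation}\label{eq:pos}
S(w)\le0,\qquad\text{and}\qquad |S(u)|\le|S(w)|\ \text{ whenever } |u|\le w .
\end{equation}
The function $u$ may be complex and may depend on $k$. These properties are preserved by the reflection $t\mapsto1-t$ and by the change $g\mapsto-g$. We will also use the identity
\begin{equation}\label{eq:der}
K_{-\partial_cu}(s,t)=u(s,t-s)-u(t,t-s).
\end{equation}

For a finite complex measure $\mu$, put
$$
\hat\mu(\xi):=\int e^{i\xi t}d\mu(t),\qquad [\xi]:=1+|\xi|,\qquad \|\mu\|:=\sup_{\xi\in\mathbb R}\frac{|\hat\mu(\xi)|}{[\xi]^2}.
$$
For $f\in\D(0,1)$, Fourier inversion gives
\begin{equation}\label{eq:mult}
|\widehat{f\mu}(\xi)|\le C\|f\|_{C^4}\int|\hat\mu(\xi+\tau)|\,[\tau]^{-4}d\tau .
\end{equation}
Hence $\|f\mu\|\le C\|f\|_{C^4}\|\mu\|$. In the same way, $|\ip{\mu\otimes\nu}{K}|\le C\|K\|_{C^8}\|\mu\|\|\nu\|$ for $K\in\D((0,1)^2)$. If $\phi\in\D(0,1)$ is non-zero, then $\|\phi g\|>0$ for large $k$.

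Let $a$ be a positive sequence and $U$ an open set. We say that \emph{$g=O(a)$ on $U$} if $\|\phi g\|=O(a)$ for all $\phi\in\D(U)$, and we define \emph{$g=o(a)$ on $U$} likewise. By partitions of unity, both properties are local. Also, $g=O(\|\phi g\|)$ on $\{\phi\ne0\}$.

If $g=O(a)$ on $U$ and $g=O(b)$ on $V$, then $g/a$ and $g/b$ converge to distributions $X$ on $U$ and $Y$ on $V$, and
\begin{equation}\label{eq:tensor}
\frac{\ip{g\otimes g}{K}}{ab}\to\ip{X\otimes Y}{K}\qquad\text{for }K\in\D(U\times V).
\end{equation}
This is clear when $K$ is a finite sum of products, and the bound above extends it to all $K$. Since $\|e^{i\eta t}\mu\|\le[\eta]^2\|\mu\|$, the same statements hold for $e^{\pm i\eta t}g/(a[\eta]^2)$ in place of $g/a$, for any real sequence $\eta$.

The limit of $\phi g/\|\phi g\|$ could be zero, because the norm might be attained at unbounded frequencies. The following lemma will exclude this.

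\begin{lemma}\label{lem:freq}
Let $\phi,\psi\in\D(0,1)$ be real and non-zero, with $u_0(c,\ell):=\phi(c)\psi(c+\ell)$ supported in $\Omega$. Put $a:=\|\phi g\|$ and $b:=\|\psi g\|$, and let $W$ be an open neighbourhood of the \emph{mirror set} $2\supp\phi-\supp\psi$. Assume that
\begin{itemize}
\item[(i)] some $w\in\D(\Omega)$ satisfies $|u_0|+|\partial_cu_0|\le w$ and $S(w)=O(ab)$;
\item[(ii)] $g=O(b)$ on $W$, and $\eta$ is a real sequence such that $b[\eta]^2=O(|\widehat{\psi g}(\eta)|)$ and $e^{-i\eta s}g/(b[\eta]^2)\to0$ on $W$.
\end{itemize}
Then $\eta$ is bounded, and $\phi g/a$ and $\psi g/b$ have non-zero limits. If $g=o(b)$ on $W$, then (ii) holds for some $\eta$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:freq}]
For the last statement, take $\eta$ attaining the supremum in $\|\psi g\|$.

Put $\mu:=\phi g$ and $\nu:=\psi g$. Choose $\xi$ maximizing $|\hat\mu(\xi)|/([\eta]+|\xi|)^2$, and let $R:=[\eta]+|\xi|$. We have $[\eta]+|\xi'|\le[\eta][\xi']$ for all $\xi'$, and $[\eta]+|\xi+2\eta+\tau|\le3R[\tau]$ for all $\tau$. Therefore
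\begin{equation}\label{eq:xi}
|\hat\mu(\xi)|\ge aR^2/[\eta]^2,\qquad |\hat\mu(\xi+2\eta+\tau)|\le9[\tau]^2|\hat\mu(\xi)| .
\end{equation}
Let $u:=u_0e^{i\xi c+i\eta(c+\ell)}$. By~\eqref{eq:der},
$$
S(-\partial_cu)=\hat\mu(\xi)\hat\nu(\eta)-\widehat{Q\mu}(\xi+2\eta),\qquad Q(t):=\int\psi(2t-s)e^{-i\eta s}dg(s).
$$
By (ii), each derivative of $Q/(b[\eta]^2)$ is uniformly bounded near $\supp\phi$ and tends to zero pointwise. By equicontinuity it tends to zero uniformly. Hence~\eqref{eq:mult} and~\eqref{eq:xi} show that $\widehat{Q\mu}(\xi+2\eta)=o(|\hat\mu(\xi)\hat\nu(\eta)|)$.

On the other hand, $|\partial_cu|\le Rw$, so $S(-\partial_cu)=O(Rab)$ by~\eqref{eq:pos}. We conclude that
$$
abR^2=O\big(|\hat\mu(\xi)\hat\nu(\eta)|\big)=O(Rab).
$$
Thus $R$ is bounded, and $\xi$ and $\eta$ have finite limits. The limits of $\mu/a$ and $\nu/b$ have non-zero Fourier transforms at these respective points.
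\end{proof}

\subsection{Every Interval Has an Amplitude}\label{sub:amp}
We next show that the order of magnitude cannot keep growing towards the end of an interval.
\begin{lemma}\label{lem:amp}
For every open interval $I\subseteq(0,1)$, there is a positive sequence $a$ such that $g=O(a)$ on $I$ but not $g=o(a)$ on $I$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Call a sequence \emph{attained} if it equals $\|\zeta g\|$ for a non-zero $\zeta\in\D(I)$. On any relatively compact open subinterval of $I$, we have $g=O(a)$ for an attained $a$. If this also holds on a one-sided neighbourhood of each endpoint, then the largest of three attained sequences has the required property.

Otherwise, after a reflection, the right endpoint $y$ of $I$ has the following property: for every $t\in I$ and every attained $a$, there is $\psi\in\D(t,y)$ with $a=o(\|\psi g\|)$. We derive a contradiction. Fix $\delta>0$ with $y-7\delta\in I$. Successively choose points
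$$
y-\delta<p_1<p_1'<e_1<p_2<p_2'<e_2<p_3<p_3'<e_3<y
$$
and functions $\psi_i\in\D(p_i',e_i)$ such that $g=o(\|\psi_ig\|)$ on $(y-6\delta,p_i')$.

Let $\Phi_i$ be a smooth non-increasing function that equals $1$ on $(-\infty,y-\delta]$, is a positive multiple of $\exp(-1/(e_i-t))$ on $[p_i,e_i)$, and vanishes on $[e_i,\infty)$. Then $\Phi_i\le|\Phi_i'|$ on $[p_i,\infty)$. Let $\theta_i$ be smooth, equal to $0$ on $(-\infty,p_i]$ and to $1$ on a neighbourhood of $[p_i',\infty)$. Put $\phi_i:=\theta_i\Phi_i$ and $a_i:=\|\phi_ig\|$. Since $\phi_i>0$ on $\supp\psi_i$, we have $\|\psi_ig\|=O(a_i)$, and so
\begin{equation}\label{eq:left}
g=o(a_i)\quad\text{on }(y-6\delta,p_i').
\end{equation}

Fix $i<j$ and a non-negative $\chi\in\D(0,2\delta)$, and set
$$
w(c,\ell):=-\chi(\ell)\,\partial_c\big(\Phi_i(c)\Phi_j(c+\ell)\big)\ge0 .
$$
On the support of $w$ we have $y-\delta\le c+\ell\le e_j$, and hence $c-\ell>y-5\delta$. Let $\rho$ be smooth, supported in $(y-6\delta,\infty)$, and equal to $1$ on $[y-5\delta,\infty)$. By~\eqref{eq:der},
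$$
K_w(s,t)=\rho(s)\rho(t)\chi(t-s)\big(\Phi_i(s)\Phi_j(t)-\Phi_i(t)\Phi_j(2t-s)\big).
$$
By~\eqref{eq:left}, $\|\rho\Phi_ig-\phi_ig\|=o(a_i)$, and similarly for $j$. In the second term of $K_w$ we have $s<t\le e_i<p_j'$, so this term contributes $o(a_j)O(a_i)$ to $S(w)$. Therefore
\begin{equation}\label{eq:pair}
S(w)=\ip{\phi_ig\otimes\phi_jg}{\chi(t-s)}+o(a_ia_j).
\end{equation}

We apply Lemma~\ref{lem:freq} to $\phi_i$ and $\phi_j$. Take $\chi=1$ on $[p_j-e_i,\delta]$. We have $|\phi_i|\le C\Phi_i$ and $|\phi_i|+|\phi_i'|\le C|\Phi_i'|$, and the same for $j$. Hence (i) holds for a constant multiple of $w$. The mirror set lies in $(y-6\delta,p_j')$, where $g=o(a_j)$. It follows that the compactly supported real distributions $X_i:=\lim\phi_ig/a_i$ are non-zero for $i=1,2,3$.

The distribution $\chi\mapsto\ip{X_i\otimes X_j}{\chi(t-s)}$ is the convolution of $X_j$ with the reflection of $X_i$, and it is supported in $(0,2\delta)$. It is non-zero, since its Fourier transform is a product of two non-zero entire functions. By~\eqref{eq:pos} and~\eqref{eq:pair}, it is a non-positive measure. Its total mass is therefore negative:
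$$
\ip{X_i}{1}\ip{X_j}{1}<0\qquad\text{for all }1\le i<j\le3 .
$$
No three real numbers satisfy these inequalities.
\end{proof}

We call the sequence $a$ from Lemma~\ref{lem:amp} an \emph{amplitude} of $I$. A point of $I$ is a \emph{peak} of $I$ if it has no neighbourhood on which $g=o(a)$. The peaks form a non-empty, relatively closed subset of $I$. If $\phi\in\D(I)$ is non-zero at some peak, then $\|\phi g\|=\Theta(a)$.

\subsection{Not Every Point Is a Peak}\label{sub:flat}
We start with a statement about a single distribution. We will use the following smoothing identity, valid for a distribution $T$ whenever $2\supp\phi-\supp\psi$ lies in its domain:
\begin{equation}\label{eq:avg}
\int\phi(c)\ip{T}{\psi(2c-\cdot)}\,dc=\int\psi(r)T_\phi(r)\,dr,\qquad T_\phi(r):=\tfrac12\ip{T}{\phi(\tfrac{r+\cdot}{2})}.
\end{equation}
The function $T_\phi$ is smooth.

\begin{lemma}\label{lem:vanish}
Let $X$ be a real distribution on an open interval $I$ such that $\ip{X\otimes X}{K_w}\le0$ for all non-negative $w\in\D(\Omega_I)$. Then $X$ vanishes on some open subinterval.
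\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:vanish}]
Let $G$ be a real primitive of $X$.

\emph{Step 1: near some point $c_0$, $G$ is a bounded function that is continuous at $c_0$.}
Choose open intervals $J$ and $\Lambda$ and a test function $\chi_0\ge0$, equal to $1$ on $\Lambda$, with $\bar J\times\supp\chi_0\subset\Omega_I$. For real $\chi\in\D(\Lambda)$ and for $\chi=\chi_0$, define a distribution $m_\chi$ on $J$ by $\ip{m_\chi}{\phi}:=\ip{X\otimes X}{K_w}$, where $w(c,\ell)=\phi(c)\chi(\ell)$. By~\eqref{eq:der},
$$
m_\chi'=P_\chi X,\qquad P_\chi(c):=\ip{X}{\chi(\cdot-c)-\chi(c-\cdot)},
$$
and $P_\chi$ is smooth. We write $m_0$ and $P_0$ when $\chi=\chi_0$. The hypothesis, applied to $\chi_0$ and to $\epsilon\chi_0\pm\chi$, shows that all these distributions are measures and that
\begin{equation}\label{eq:dom}
|m_\chi|\le\epsilon|m_0|\qquad\text{for }\chi\in\D(\Lambda)\text{ with }|\chi|\le\epsilon .
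\end{equation}
Consider the lower semicontinuous function $N(c):=\sup\{|P_\chi(c)|:\chi\in\D(\Lambda),\ |\chi|\le1\}$.

Suppose first that $N$ is finite on $J$. By Baire's theorem it is bounded on an open subinterval $J_1$. Shrinking $J_1$, choose an open interval $J_2$ with $J_2-J_1\subset\Lambda$. For $\psi\in\D(J_2)$ and $c\in J_1$, the choice $\chi=\psi(c+\cdot)$ gives
$$
|\ip{X}{\psi}-\ip{X}{\psi(2c-\cdot)}|\le C\|\psi\|_\infty .
$$
Averaging over $c$ and using~\eqref{eq:avg}, we see that $X$ is a measure on $J_2$. So $G$ has locally bounded variation there, and any point of continuity serves as $c_0$.

Suppose now that $N(c_0)=\infty$ for some $c_0\in J$. For each $\epsilon>0$ there is $\chi\in\D(\Lambda)$ with $|\chi|\le\epsilon$ and $P_\chi(c_0)=1$. On a neighbourhood of $c_0$ where $P_\chi>1/2$, we have
\begin{equation}\label{eq:G}
G=m_\chi/P_\chi+R_\chi,\qquad R_\chi'=m_\chi P_\chi'/P_\chi^2 .
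\end{equation}
Hence $R_\chi$ is a locally bounded function and $G$ is a measure there. Since $(m_0-P_0G)'=-P_0'G$, the distribution $m_0-P_0G$ is also a locally bounded function. Together with~\eqref{eq:dom}, this gives
$$
|m_0|\le2\epsilon|P_0||m_0|+C_\epsilon\,dc
$$
near $c_0$. Taking one sufficiently small $\epsilon$, we find that $m_0$ is a function bounded by some $C$ near $c_0$. Now let $\epsilon$ be arbitrary. By~\eqref{eq:dom} and~\eqref{eq:G}, on some neighbourhood of $c_0$ the function $R_\chi$ is continuous and $|G-R_\chi|\le2C\epsilon$ almost everywhere. Thus $G$ has a bounded representative that is continuous at $c_0$.

\emph{Step 2: factorization.}
Choose $\delta>0$ such that $G$ is bounded on $[c_0-2\delta,c_0+2\delta]\subset I$, and redefine $G$ to be zero outside this interval. For $|c-c_0|<\delta$ and $u,\ell\ge0$, put
$$
U_c(u):=G(c)-G(c-u),\qquad V_c(u):=G(c+u)-G(c),\qquad F_c(\ell):=\int_0^\ell U_c(u)V_c(\ell-u)\,du .
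$$
For $w$ supported in $\{|c-c_0|<\delta,\ 0<\ell<\delta\}$, we have
$$
\ip{X\otimes X}{K_w}=\iint F_c(\ell)\,\partial_\ell^2w(c,\ell)\,d\ell\,dc .
$$
For smooth $G$ this holds because $F_c''(\ell)=\int_{c-\ell}^cX(s)X(s+\ell)\,ds$. The general case follows by mollification and dominated convergence.

Hence, for almost every $c$, the continuous function $F_c$ is concave on $[0,\delta]$. At Lebesgue points of $G$ we also have $F_c(\ell)/\ell\to0$ as $\ell\to0$. So, for almost every $c$, the function $F_c$ is non-increasing on $[0,\delta]$, with $F_c(0)=0$. By Step~1 and the continuity of translations in $L^1$, we have $F_c\to F_{c_0}$ pointwise as $c\to c_0$. Thus $F_{c_0}$ is non-increasing on $[0,\delta]$ too.

Titchmarsh's convolution theorem~\cite{titch} implies that if the convolution of two integrable functions on $(0,T)$ vanishes on $(0,T)$, then one of them vanishes almost everywhere on $(0,T/2)$. So if $F_{c_0}(\delta/2)=0$, then $G$ is constant on an interval next to $c_0$, and we are done.

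Otherwise there is $\kappa>0$ such that, for $c=c_0$ and for almost all $c$ near $c_0$, we have $F_c\le0$ on $[0,\delta]$ and $F_c\le-\kappa$ on $[\delta/2,\delta]$. Also $|F_c(\ell)|\le C\ell$ for all $\ell\ge0$. Denoting Laplace transforms by a tilde, we get, for these $c$,
$$
\tilde U_c(\lambda)\tilde V_c(\lambda)=\tilde F_c(\lambda)\le-\kappa\int_{\delta/2}^{\delta}e^{-\lambda\ell}d\ell+C\int_\delta^\infty\ell e^{-\lambda\ell}d\ell<0
$$
for all $\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $c$. In particular, neither factor changes sign on $[\lambda_0,\infty)$. Moreover, $\tilde U_c(\lambda_0)\to\tilde U_{c_0}(\lambda_0)\ne0$ as $c\to c_0$. Hence there are $\sigma\in\{\pm1\}$ and a neighbourhood of $c_0$ in which, for almost all $c$,
$$
\sigma\tilde U_c(\lambda)>0>\sigma\tilde V_c(\lambda)\qquad\text{for all }\lambda\ge\lambda_0 .
$$
As $\lambda\to\infty$, both $\lambda^2\tilde U_c(\lambda)$ and $\lambda^2\tilde V_c(\lambda)$ tend to $G'=X$ as distributions in $c$. Thus $\sigma X\ge0$ and $\sigma X\le0$ on this neighbourhood, so $X$ vanishes there.
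\end{proof}

\begin{lemma}\label{lem:gap}
Every open interval $I\subseteq(0,1)$ contains a point that is not a peak of $I$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Suppose that all points are peaks, and let $a$ be an amplitude of $I$. Then $\|\phi g\|=\Theta(a)$ for every non-zero $\phi\in\D(I)$. By~\eqref{eq:pos}, \eqref{eq:tensor} and Lemma~\ref{lem:vanish}, the limit of $g/a$ vanishes on a subinterval. Take a non-zero test function $\psi_0$ supported there, and let $\eta$ attain the supremum in $\|\psi_0g\|$. Then $|\eta|\to\infty$, and
$$
h:=\lim\frac{e^{i\eta t}g}{a[\eta]^2}
$$
is a non-zero distribution on $I$. For $w\in\D(\Omega_I)$, \eqref{eq:pos} and~\eqref{eq:tensor} give $S(e^{i\eta\ell}w)=O(a^2)$. Dividing by $a^2[\eta]^4$, we obtain
\begin{equation}\label{eq:h}
\ip{\bar h\otimes h}{K_w}=0\qquad\text{for all }w\in\D(\Omega_I).
\end{equation}

We claim that $\supp h\ne I$. Suppose otherwise. Take short open intervals $J_1,J_2\subset I$, with $J_1$ to the left of $J_2$ and $2J_1-J_2\subset I$. For $\phi\in\D(J_1)$ and $\psi\in\D(J_2)$, identities~\eqref{eq:der} and~\eqref{eq:h} yield
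$$
\ip{\bar h}{\phi}\ip{h}{\psi}=\ip{h}{\phi Q_\psi},\qquad Q_\psi(t):=\ip{\bar h}{\psi(2t-\cdot)}.
$$
If $\ip h\psi=0$, then $Q_\psi h=0$ on $J_1$, and hence $Q_\psi=0$ on $J_1$. By linearity, $Q_\psi=\ip h\psi Q$ on $J_1$ for a smooth function $Q$ independent of $\psi$. This function is not identically zero, because $\bar h$ has full support. Choose $\phi$ with $\int\phi Q=1$. Then $\ip h\psi=\int\phi Q_\psi$, and~\eqref{eq:avg} shows that $h$ is smooth on $J_2$. Now~\eqref{eq:h} says that $\int_{c-\ell}^c\bar h(s)h(s+\ell)\,ds=0$ on $\Omega_{J_2}$. Dividing by $\ell$ and letting $\ell\to0$ gives $h=0$ on $J_2$. This contradiction proves the claim.

Choose $p\in\supp h$ and $p'\in I\setminus\supp h$. After a reflection we may assume $p'<p$. Take a real $\psi$ supported close to $p$ with $\ip h\psi\ne0$, and a real non-zero $\phi$ supported close to $(p+p')/2$. The mirror set is then close to $p'$, where $\bar h$ vanishes. So condition (ii) of Lemma~\ref{lem:freq} holds for our sequence $\eta$. Condition (i) holds because $S(w)=O(a^2)$ for all $w\in\D(\Omega_I)$. Hence $\eta$ is bounded, a contradiction.
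\end{proof}

\subsection{Signs Next to a Peak}\label{sub:sign}
Let $a$ be an amplitude of $(0,1)$ and let $Y:=\lim g/a$. By Lemma~\ref{lem:gap}, the points that are not peaks form a non-empty proper open subset of $(0,1)$. Take one of its components. Some endpoint $y$ of this component is a peak, and after a reflection it is the right endpoint. Thus there is $\delta>0$ such that $[y-2\delta,y+\delta]\subset(0,1)$ and
$$
g=o(a)\quad\text{on }(y-2\delta,y).
$$
In particular, $Y$ vanishes on this interval. For $z\in[y-\delta,y)$, let $a_z$ be an amplitude of $(z,y)$, and let $X_z$ be the limit of $g/a_z$ on $(z,y)$.

\begin{lemma}\label{lem:onesign}
There is $\sigma\in\{\pm1\}$ such that, for every $z\in[y-\delta,y)$, the distribution $\sigma X_z$ is a non-negative measure whose support contains all peaks of $(z,y)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:onesign}]
Let $D_z:=\{(c,\ell):z<c<y,\ 0<\ell<y-z\}\subset\Omega$ and $w\in\D(D_z)$. Choose $\kappa>0$ such that $c\le y-2\kappa$ and $\ell\le y-z-2\kappa$ on $\supp w$. Let $\rho$ be smooth, equal to $0$ on $(-\infty,y-\kappa]$ and to $1$ on $[y-\kappa/2,\infty)$.

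The kernel $(1-\rho(t))K_w(s,t)$ has compact support in $(y-2\delta,y)\times(z,y)$, so it contributes $o(a)O(a_z)$ to $S(w)$. On the support of $\rho(t)K_w(s,t)$ we have $z+\kappa\le s\le y-2\kappa$. By~\eqref{eq:tensor},
\begin{equation}\label{eq:cross}
\frac{S(w)}{a_za}\to\ip{X_z\otimes Y}{\rho(t)K_w}.
\end{equation}

Let $p$ be a peak of $(z,y)$. Take real test functions $\phi$ and $\psi$ supported close to $p$ and $y$, respectively, with $\phi(p)\psi(y)\ne0$. Then $\|\phi g\|=\Theta(a_z)$, $\|\psi g\|=\Theta(a)$, and $\phi(c)\psi(c+\ell)$ is supported in $D_z$. Condition (i) of Lemma~\ref{lem:freq} follows from~\eqref{eq:cross}. The mirror set is close to $2p-y\in(y-2\delta,y)$, where $g=o(a)$. Hence $\phi X_z\ne0$ and $\psi Y\ne0$. The supports can be arbitrarily small, so $p\in\supp X_z$ and $y\in\supp Y$.

It remains to determine the sign. Fix a real $\psi_0\in\D(y-\delta,y+\delta)$ equal to $1$ near $y$, and put
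$$
L(\lambda):=\ip{Y}{\psi_0(t)e^{-\lambda(t-y)}}.
$$
The function $L$ does not decay exponentially as $\lambda\to+\infty$. Indeed, suppose that $e^{\epsilon\lambda}L(\lambda)$ is bounded for $\lambda>0$, where $\epsilon>0$. This is an entire function of exponential type with polynomial growth on the imaginary axis. By the Phragm\'en--Lindel\"of principle in two quadrants, it has polynomial growth in the right half-plane. The Paley--Wiener--Schwartz theorem~\cite[Theorem 7.3.1]{horm} then gives $\supp(\psi_0Y)\subset[y+\epsilon,\infty)$, contrary to $y\in\supp Y$. So there are $\sigma\in\{\pm1\}$ and $\lambda_j\to\infty$, independent of $z$, with
\begin{equation}\label{eq:L}
\sigma L(\lambda_j)<0,\qquad e^{\epsilon\lambda_j}|L(\lambda_j)|\to\infty\quad\text{for every }\epsilon>0 .
\end{equation}

Let $f\ge0$ be a test function supported in $[r,r']\subset(z,y)$. Choose a non-negative $\chi\in\D(0,y-z)$ equal to $1$ near $[y-r',y-r]$. For fixed $\lambda>0$, apply~\eqref{eq:cross} to
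$$
w(c,\ell):=\lambda f(c)\chi(\ell)e^{-\lambda(c+\ell-y)}\ge0 .
$$
The limit is non-positive by~\eqref{eq:pos}. The function $\rho$ can be taken independent of $\lambda$, and
$$
\rho(t)K_w(s,t)=\rho(t)\chi(t-s)f_\lambda(s)e^{-\lambda(t-y)},\qquad f_\lambda(s):=\lambda\int_0^\infty f(s+u)e^{-\lambda u}du .
$$
We now let $\lambda\to\infty$. Then $f_\lambda\to f$ uniformly with all derivatives. Also $f_\lambda(s)=0$ for $s\ge r'$, and each derivative of $f_\lambda$ is $O(e^{-\lambda(r-s)})$ for $s\le r$.

For a small $\epsilon>0$, choose cutoffs $\theta\in\D(z,y)$, equal to $1$ on $[r-\epsilon,r'+\epsilon]$, and $\psi_1\in\D(y-\delta,y+\delta)$, equal to $1$ on $[y-\epsilon,y+\epsilon]$, such that $\rho(t)\chi(t-s)=1$ on $\supp\theta\times\supp\psi_1$. In the region $t\ge y-\epsilon/2$, the difference
$$
\rho(t)K_w(s,t)-\theta(s)f_\lambda(s)\,\psi_1(t)e^{-\lambda(t-y)}
$$
vanishes unless $t\ge y+\epsilon$ or $s\le r-\epsilon$. So each of its derivatives is $O(e^{-\epsilon\lambda/3})$ in that region. Smaller values of $t$ do not contribute, since $Y=0$ on $(y-2\delta,y)$. For the same reason, replacing $\psi_1$ by $\psi_0$ causes an exponentially small error. Therefore, for some $\epsilon'>0$ and all large $\lambda$,
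$$
\ip{X_z}{\theta f_\lambda}\,L(\lambda)\le Ce^{-\epsilon'\lambda}.
$$
Put $\lambda=\lambda_j$, divide by $|L(\lambda_j)|$ and use~\eqref{eq:L}. In the limit we get $\sigma\ip{X_z}{f}\ge0$, as required.
\end{proof}

We can now finish the proof. Let $z_0:=y-\delta$, and let $z_{i+1}$ be a peak of $(z_i,y)$. This sequence is increasing and bounded, so for some $i\ge1$ we have
$$
\ell_0:=z_{i+1}-z_i<z_i-z_{i-1}.
$$
For $c_0$ slightly larger than $z_i$,
$$
z_{i-1}<c_0-\ell_0<z_i<c_0<z_{i+1}<c_0+\ell_0<y .
$$
Let $w\ge0$ be supported close to $(c_0,\ell_0)$, with $w(c_0,\ell_0)>0$. Then $K_w$ is non-negative, has compact support in $(z_{i-1},y)\times(z_i,y)$, and is positive at $(z_i,z_{i+1})$. By Lemma~\ref{lem:onesign}, $X_{z_{i-1}}\otimes X_{z_i}$ is a non-negative measure whose support contains this point. Hence
$$
\frac{S(w)}{a_{z_{i-1}}a_{z_i}}\to\ip{X_{z_{i-1}}\otimes X_{z_i}}{K_w}>0 .
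$$
This contradicts~\eqref{eq:pos} and proves Theorem~\ref{th:tandem}.

\section{Proof of Theorem~\ref{th:large}}\label{sec:large}
We first construct a short string with weights in which all adjacent blocks are negatively correlated. We then realize the weights as biases in a long random string.

\subsection{A Weighted String}
Let $\alpha:=(\sqrt5-1)/2$, and let $\theta_j\in(-1/2,1/2)$ be congruent to $j\alpha$ modulo $1$. We use two standard consequences of the continued fraction expansion of $\alpha$. There is an absolute integer $C$ such that $|\theta_m|\ge1/(Cm)$ for all $m\ge1$, and such that any $h$ consecutive multiples of $\alpha$ meet every arc of $\mathbb R/\mathbb Z$ of length $C/h$. Put $q_0:=2(24C^2+1)$.

\begin{lemma}\label{lem:weighted}
Let $q\ge q_0$, $N\ge1$, $M:=CN\ln(8q+1)$ and $\omega_j:=e^{-M|\theta_j|}$. There is $y\in\A_q^N$ such that
$$
\sum_{j\in J}\omega_j\omega_{j+m}\,v(y_j)\cdot v(y_{j+m})\le-\frac{e^{-M}}{2q}
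$$
for every $m\ge1$ and every set $J\subseteq\{1,\ldots,N-m\}$ of $h\ge m/2$ consecutive integers.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:weighted}]
Join distinct $i,j\in\{1,\ldots,N\}$ by an edge if $\max(|\theta_i|,|\theta_j|)\le6C/|i-j|$. Fix $j$, and consider its neighbours $i$ with $|\theta_i|\le|\theta_j|$. They lie within distance $6C/|\theta_j|$ of $j$. They are at distance at least $1/(2C|\theta_j|)$ from each other and from $j$. So there are at most $24C^2$ of them, and the graph can be coloured greedily with $24C^2+1$ colours. Let the symbol $y_j$ record the colour of $j$ and the sign of $\theta_j$.

Fix $m$ and $J$, and put
$$
\eta:=|\theta_m|,\qquad \kappa_j:=|\theta_j|+|\theta_{j+m}|,\qquad \mu_j:=\min(|\theta_j|,|\theta_{j+m}|),\qquad \kappa:=\min_{j\in J}\kappa_j .
$$
Call $j\in J$ \emph{bad} if $y_j=y_{j+m}$. We claim that $\kappa_j\ge\kappa+\mu_j$ for every bad $j$. For such $j$, the numbers $\theta_j$ and $\theta_{j+m}$ have the same sign, so $\kappa_j=\eta+2\mu_j$. Moreover, $j$ and $j+m$ are not joined, so $\mu_j+\eta>6C/m$.

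If $\eta>C/h$, then some $i\in J$ has $\theta_i$ between $-\theta_m$ and $0$. Hence $\kappa\le\eta$, and the claim holds. If $\eta\le C/h\le2C/m$, then $\mu_j>4C/m$. Some $i\in J$ has $|\theta_i|\le C/h$, so $\kappa\le\eta+4C/m\le\eta+\mu_j$, and the claim holds again.

Since $\mu_j>0$, an index attaining $\kappa$ is not bad. It contributes $-e^{-M\kappa}/q$ to the sum, and the other indices that are not bad contribute negative amounts. The points $0,\theta_1,\ldots,\theta_N$ are $1/(CN)$-separated, so the bad indices contribute at most
$$
e^{-M\kappa}\sum_{j\in J}e^{-M\mu_j}\le2e^{-M\kappa}\sum_{i=1}^Ne^{-M|\theta_i|}\le4e^{-M\kappa}\sum_{r\ge1}(8q+1)^{-r}=\frac{e^{-M\kappa}}{2q}.
$$
As $\kappa\le1$, the lemma follows.
\end{proof}

\subsection{Removing the Weights}
For large $n$, let
$$
N:=\left\lfloor\frac{\ln n}{4C\ln(8q+1)}\right\rfloor,\qquad B:=\lceil n/N\rceil .
$$
Then $e^M\le n^{1/4}$, and $B\le C_0n/\log_qn$ for an absolute constant $C_0$. Say that position $i$ belongs to cell $j=\lceil i/B\rceil$. Independently for each position, let $x_i:=y_j$ with probability $\omega_j$, and otherwise draw $x_i$ uniformly from $\A_q$. Since the vectors $v(0),\ldots,v(q-1)$ sum to zero, we have $\mathbb E\,v(x_i)=\omega_jv(y_j)$.

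Fix the location of a substring $b\hat b$ with $|b|=|\hat b|=\ell\ge B$, and let $m:=\lfloor\ell/B\rfloor$. Split the positions of $b$ into residue classes modulo $B$. The positions in one class lie in $m$ or $m+1$ consecutive cells. Their partners in $\hat b$ lie either all $m$ cells or all $m+1$ cells to the right. Since $m\ge(m+1)/2$, Lemma~\ref{lem:weighted} applies to each of the $B$ classes. Thus the sum in~\eqref{eq:corr} has expectation at most $-Bn^{-1/4}/(2q)$.

This sum has $\ell\le n$ independent terms, each ranging over an interval of length $1$. By Hoeffding's inequality~\cite{hoeff}, it is non-negative with probability at most
$$
\exp\left(-\frac{2}{n}\Big(\frac{Bn^{-1/4}}{2q}\Big)^2\right)\le\exp\left(-\frac{\sqrt n}{2q^2N^2}\right).
$$
There are at most $n^2$ locations. So, for large $n$, some string makes all these sums negative. By~\eqref{eq:corr}, this proves Theorem~\ref{th:large}.

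\section{Conclusion}\label{sec:concl}
The critical noise level belongs to the logarithmic regime in both models. Together with~\cite{pv} and~\cite{alon}, Theorems~\ref{th:transp} and~\ref{th:tandem} determine the order of the maximal distance to the root for every fixed $\beta$, for duplication with transposition over any fixed alphabet and for binary tandem duplication.

Three questions remain. The first is to find an explicit value of $\gamma$. The second is to find the smallest alphabet for which adjacent $\frac{q-1}{q}$-close blocks of linear length are no longer guaranteed; in particular, our results do not decide the cases $q=3$ and $q=4$. The third is whether, for $q\ge3$, every $q$-ary string can be reduced to bounded length by $O(\log n)$ tandem $\frac{q-1}{q}$-deduplications. Theorem~\ref{th:large} restricts only a single step, so it does not exclude this.

\end{document}
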